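# Task Confusion and Memory in Class-Incremental Learning: Generative Modeling Is Optimal up to a Necessary log\* Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

In class-incremental learning (class-IL), classes that were never seen together must be told apart, and failure to do so is called task confusion. Khademi Nori and Kim proved that sequential discriminative training is suboptimal under an incompatibility assumption, and suggested that generative modeling is essential. We prove an Infeasibility Theorem for every learner, including randomized ones, and every convex family of distributions. A learner that retains $B$ bits can have task confusion $\varepsilon$ only if the family is covered by $2^{O(B)}$ total-variation balls of radius $O(\varepsilon\log^* B)$. The constants are absolute. Our Feasibility Theorem then shows that a generative classifier matches any learner up to a constant factor in memory and a factor $O(\log^* B)$ in excess risk. This holds for any fixed number of classes, and uniformly in their number when they come in confusable pairs. Finally, we prove that the factor $\log^* B$ is necessary.

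## 1 Introduction

A class-IL model receives its classes in consecutive tasks and is tested on all of them without a task-ID. It can lose accuracy through catastrophic forgetting (CF) of distinctions it once made. It can also lose accuracy through task confusion (TC) between classes that it never had the chance to compare [3].

Khademi Nori and Kim [1] formalized this distinction. Their Infeasibility Theorem says that a minimizer of the intra-task discriminative losses does not minimize the total loss, provided that the two objectives are *incompatible*. Their Feasibility Theorem says that a generative model is optimal once CF is prevented.

These theorems leave open whether generative modeling is essential. Incompatibility already includes the requirement that the minimizers differ, and the size of the gap is not bounded. Moreover, a learner could store exemplars, random sketches, or any other summary of the past. Can such a summary resolve TC with much less memory than a generative model needs? This paper answers the question for all families of distributions that are closed under mixing.

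Two lines of work are closest to ours. The first studies TC directly.

- Kim et al. [4] decompose class-IL into within-task prediction and task-ID prediction. We determine how much information the second component needs.
- Khademi Nori and Wang [2] refine [1] with an upper bound on TC for prototype heads on Gaussian features. Our main theorem is a lower bound, and it does not restrict the head or the features.

The second studies the memory of continual learners.

- Chen, Papadimitriou and Peng [6] and Xu [8] prove lower bounds against randomized learners for particular hypothesis classes and regression problems. Our bound applies to each convex family, in terms of its own metric entropy.
- Knoblauch and Diethe [7] count pairwise separated histories, which bounds the memory of exact deterministic learners. We allow excess risk and randomness, and we show that randomness changes the answer. Further related work is in Appendix E.

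We make three contributions.

- We prove a Universal Infeasibility Theorem with no incompatibility assumption. Its constants do not depend on the dimension, the size of the input space, or any bound on the densities.
- We strengthen the Feasibility Theorem by showing that generative classifiers are nearly optimal among all learners with the same memory. A Sharpness Theorem shows that the remaining loss cannot be removed.
- We derive corollaries for the common class-IL strategies, including the exact order of the memory–risk tradeoff for families with polynomial entropy.

In the next section, Lemmas 1–3 lead to Theorem 1, Lemma 4 leads to Theorem 2, and Theorem 3 shows that both are sharp. Corollaries 1 and 2 follow in Section 3.

## 2 Mathematical framework for Class-IL

Logarithms and information are in base two. Constants in $O(\cdot)$ are absolute unless stated otherwise. We write $\log^{(r)}$ for the $r$-fold iterate of $x\mapsto\max\{1,\log x\}$, and $\log^*B$ for the least $r\ge1$ with $\log^{(r)}B=1$.

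Densities are taken with respect to a $\sigma$-finite measure $\mu$ on the input space, and $\|\cdot\|$ is the $L_1(\mu)$ norm. The *metric entropy* $H_{\mathcal P}(\delta)$ is the logarithm of the least number of closed $\delta$-balls centered in $\mathcal P$ that cover $\mathcal P$. It is the number of bits in a generative model of accuracy $\delta$.

### 2.1 Arbitrary modeling

A *stream* is a joint density $p_y(x)$ over inputs $x$ and $N$ classes $y$, with the classes divided into $T$ tasks. We use the zero-one loss. The excess risk of a classifier $h$ over the joint Bayes classifier is
$$\mathcal E(h)=\int\Big(\max_y p_y(x)-p_{h(x)}(x)\Big)\,d\mu(x).$$

**Definition 1** (Class-IL Learner)**:** *A learner has a free random seed $\xi$, independent of the stream. At stage $i$ it computes a state $M_i$ from $M_{i-1}$, the densities of task $i$, the seed, and fresh randomness. Its prediction $h(x)$ is a function of $(M_T,\xi,x)$. It is a $B$-bit learner if each state takes at most $2^B$ values.*

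States and seeds lie in standard Borel spaces, and for each stream all maps are measurable. A learner that knows a density can sample from it. Thus Definition 1 includes training on any number of examples, with any optimizer and unlimited working memory within a task.

Fix a cut after task $T_0<T$. Call the classes before it *old* and the others *new*. Their *envelopes* are $p=\max_{y\text{ old}}p_y$ and $q=\max_{y\text{ new}}p_y$.

**Definition 2** (Task Confusion)**:** *A test is a measurable function $s$ of the input with values in $[0,1]$. For $f\in L_1(\mu)$ with positive and negative parts $f_\pm$, let*
$$\mathrm{TC}(f,s)=\int\big(f_+(1-s)+f_-s\big)\,d\mu .$$
*The task confusion of $h$ is $\mathrm{TC}(p-q,s_h)$, where $s_h(x)=\mathbf 1[h(x)\text{ is old}]$.*

The functional $\mathrm{TC}$ is affine in $s$. It is positively homogeneous and $1$-Lipschitz in $f$.

**Lemma 1** (Risk Decomposition Lemma)**:** *Every classifier satisfies*
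$$\mathcal E(h)=\mathrm{TC}(p-q,s_h)+\int\big(s_hp+(1-s_h)q-p_{h(x)}\big)\,d\mu ,$$
*and the last integrand is nonnegative.*

*Proof:* Pointwise, $\max(p,q)-sp-(1-s)q=(p-q)_+(1-s)+(p-q)_-s$. Also, $p_{h(x)}$ is at most the envelope on its own side of the cut. $\square$

The first term is the cost of choosing the wrong side of the cut. The second is the cost of choosing the wrong class on the chosen side, which includes CF. Our lower bounds concern the first term alone, so they hold even if CF is fully prevented.

**Definition 3** (Convex Benchmark)**:** *Let $\mathcal P\subset L_1(\mu)$ be nonempty and convex. A benchmark over $\mathcal P$ assigns to each $p\in\mathcal P$ old tasks with envelope $p$, and to each $q\in\mathcal P$ new tasks with envelope $q$, so that every pair $(p,q)$ gives a stream.*

Such a set $\mathcal P$ is automatically bounded. The simplest example has two equally likely classes that arrive separately, with densities in a convex family $\mathcal D$. Then $\mathcal P=\mathcal D/2$.

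**Definition 4** (Scheme)**:** *An $(\varepsilon,B)$-scheme for $\mathcal P$ consists of a randomized map $p\mapsto M$ and, for each $q\in\mathcal P$, a test $s_q(M)$, such that:*

1. *$\mathbb E\,\mathrm{TC}(p-q,s_q(M))\le\varepsilon$ for all $p,q\in\mathcal P$;*
2. *$I(p;M)\le B$ for every finitely supported random $p\in\mathcal P$.*

A $B$-bit learner with expected TC at most $\varepsilon$ on every stream of a benchmark gives an $(\varepsilon,B)$-scheme. Take $M=(M_{T_0},\xi)$, and let $s_q(M)$ be the average of $s_h$ over the later randomness. A cover gives an $(\varepsilon,H_{\mathcal P}(\varepsilon))$-scheme: store a nearest center $\hat p$ and use the test $\mathbf 1[\hat p>q]$.

For deterministic learners that read exact densities, the converse is easy. Suppose that $p$ and $p'$ lead to the same state, and take $q=(p+p')/2$. The two task confusions add up to $\|p-p'\|/2$. Hence
$$H_{\mathcal P}(4\varepsilon)\le B\qquad\text{for deterministic $B$-bit learners.}\tag{1}$$

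This argument does not cover a learner trained on random samples. The pairs that share a state then depend on the learner's randomness, while the stream is fixed in advance. We instead analyze one scale at a time.

**Definition 5** (Local Cost)**:** *A $\delta$-instance is a point $q\in\mathcal P$ together with a finitely supported random $p\in\mathcal P$ such that $\|p-q\|\le8\delta$. Its $\eta$-cost is the infimum of $I(p;S)$ over random variables $S$ and tests $s(S)$ with $\mathbb E\,\mathrm{TC}(p-q,s(S))\le\eta$. We write $b(\delta,\eta)$ for the supremum of this cost over all $\delta$-instances.*

A *tower* is an integer sequence with $t_1\ge10^5$ and $t_{l+1}=2^{t_l}$.

**Lemma 2** (Single-Scale Lemma)**:** *Let $(t_l)$ be a tower, let $r\ge1$, and let $\eta_0,\dots,\eta_r\ge0$ have sum at most $10^{-4}\delta$. If the convex set $\mathcal P$ contains $n\le t_{r+1}^{10}$ points with pairwise distances in $(\delta,8\delta]$, then*
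$$\log n=O\Big(b(\delta,\eta_0)\log t_1+\sum_{l=1}^r\frac{b(\delta,\eta_l)}{t_l^2}\Big).$$

*Proof: See Appendix A.* $\square$

In words, if there are many distinguishable pasts, then some pair of their mixtures is expensive to tell apart. The difficulty is that densities can differ through tall, narrow spikes, which hashing detects cheaply. We detect spikes of each height by mixing a suitable number of independent pasts. A mixture of $m$ pasts handles heights from a power of $m$ up to an exponential in a power of $m$, which is why a tower appears.

**Lemma 3** (Scale Additivity Lemma)**:** *Suppose that the convex set $\mathcal P$ has an $(\varepsilon,B)$-scheme. Let $\delta_j=4^j\delta_0$ with $\delta_0>0$. For every integer $k\ge1$,*
$$\sum_{j\ge0}b\big(\delta_j,\;2^{j+1}\varepsilon+2^{4-k}\delta_j\big)\le kB .$$

*Proof: See Appendix B.* $\square$

The learner does not know how close the new classes will be to the old ones, so it must pay for all scales. The two lemmas give our main result.

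**Theorem 1** (Universal Infeasibility Theorem)**:** *There is an absolute constant $c_1$ with the following property. Let $\varepsilon>0$, and suppose that a $B$-bit learner has expected TC at most $\varepsilon$ on every stream of a benchmark over a convex set $\mathcal P$. More generally, suppose that a bounded convex set $\mathcal P$ has an $(\varepsilon,B)$-scheme.*

*(a) For every integer $r\ge1$,*
$$H_{\mathcal P}(c_1r\varepsilon)\le c_1B\log^{(r)}B .$$
*In particular,*
$$H_{\mathcal P}(c_1\varepsilon\log^*B)\le c_1B .$$

*(b) If $A\ge2$ and $H_{\mathcal P}(\delta/2)\le A\,H_{\mathcal P}(\delta)<\infty$ for all $0<\delta\le c_1\varepsilon$, then*
$$H_{\mathcal P}(c_1\varepsilon)\le c_1B\log A .$$

*Proof: See Appendix B.* $\square$

Convexity cannot be dropped. Suppose that each of two classes is a point mass on a set of size $n$. A learner can use its seed to hash the first point to one of $k$ values, and predict the first class exactly on the inputs with that hash value (compare [6]). It uses $\log k$ bits and has expected excess risk at most $1/(2k)$, however large the entropy $\log n$ is.

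### 2.2 Generative modeling

Let $\mathcal D$ be a convex family of probability densities on a space $\mathcal X_0$, and give each class prior $1/N$. We consider two kinds of streams.

- In a *shared stream*, each class has an arbitrary density in $\mathcal D$.
- In a *paired stream*, $T$ is even, all tasks have the same size, and the input space consists of $N/2$ disjoint copies of $\mathcal X_0$. Each copy carries one class from the first half of the stream and one from the second half, with arbitrary densities in $\mathcal D$.

For example, wolves and trams arrive early, and huskies and buses arrive later. Each late class resembles one early class. When $N=2$, the two kinds of streams coincide.

With the cut in the middle, the paired streams form a benchmark over
$$\mathcal P_N=\Big\{\tfrac1N(d_1\oplus\dots\oplus d_{N/2}):d_k\in\mathcal D\Big\}.$$

The *generative classifier of resolution $\delta$* stores, for each class, a nearest center of a smallest $\delta$-cover of $\mathcal D$. It predicts the class with the largest stored density. This is a finite-memory version of the strategy of [5].

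**Lemma 4** (Generative Cost Lemma)**:** *On shared or paired streams, this classifier uses $NH_{\mathcal D}(\delta)$ bits and has excess risk at most $\delta$. Moreover,*
$$\frac N{12}H_{\mathcal D}(16\delta)\le H_{\mathcal P_N}(\delta)\le\frac N2H_{\mathcal D}(2\delta).$$

*Proof: See Appendix C.* $\square$

**Theorem 2** (Optimal Feasibility Theorem)**:** *Suppose that some $B$-bit learner has expected excess risk at most $\varepsilon>0$ on every paired stream over $\mathcal D$. Then a deterministic generative classifier with $O(B)$ bits has excess risk $O(\varepsilon\log^*B)$ on every such stream. The constants do not depend on $\mathcal D$, $N$ or $T$.*

*For shared streams, the same holds with $O(NB)$ bits and excess risk $O(N\varepsilon\log^*B)$.*

*Proof: See Appendix C.* $\square$

Exact access to the densities is not needed here. Given $n$ samples and $k$ candidate densities, the minimum distance estimate has expected $L_1$ error at most three times that of the best candidate, plus $O(\sqrt{\log(2k)/n})$ [11]. So $O((H_{\mathcal D}(\delta)+1)/\delta^2)$ examples per class give expected excess risk $O(\delta)$ with the same stored state.

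### 2.3 Randomized modeling

In view of (1), the iterated logarithms might look like an artifact of the proof. The next theorem shows that they are necessary.

**Theorem 3** (Sharpness Theorem)**:** *Let $G\ge R\ge16$ be integers. There are a convex family $\mathcal D$ on a finite space and a $B$-bit learner for two tasks of one class each, with $B\ge G$, such that:*

1. *the expected excess risk is at most $\varepsilon=1/R$ on every shared stream over $\mathcal D$;*
2. *$H_{\mathcal D}(R\varepsilon/2)\ge GB$;*
3. *$\log^{(3R+2)}B\le G$.*

*The learner uses no free seed.*

*Proof: See Appendix D.* $\square$

Items 2 and 3 give $H_{\mathcal D}(R\varepsilon/2)\ge B\log^{(3R+2)}B$ for arbitrarily large $B$. Together with Theorem 1(a), this shows that at radius $r\varepsilon$, for large $r$, the worst-case overhead of a generative model is a $\Theta(r)$-fold iterated logarithm.

Now take $G=R$, so that $\log^*B\le4R$. By (1) with $\mathcal P=\mathcal D/2$, every deterministic learner with excess risk at most $\varepsilon\log^*B/64\le1/16$ needs at least $RB$ bits. Since $R$ is arbitrary, the factor $\log^*B$ in Theorems 1 and 2 cannot be replaced by $o(\log^*B)$.

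## 3 Optimality analysis of Class-IL strategies

We apply the theorems to paired streams. Classification within each half is free there, because the class is determined by the copy of $\mathcal X_0$ that contains the input.

### 3.1 Purely discriminative strategies

On its own copies of $\mathcal X_0$, each task has the same posterior $P(Y\mid X)$ in all paired streams. Call a learner *purely discriminative* if its state at the cut depends on the old tasks only through these posteriors.

**Corollary 1** (Discriminative Infeasibility Corollary)**:** *Every purely discriminative learner has worst-case expected TC $\Omega(\operatorname{diam}\mathcal D)$ on paired streams, even with unlimited memory.*

*Proof:* If its expected TC is always at most $\varepsilon$, it gives an $(\varepsilon,0)$-scheme. Theorem 1(a) gives $H_{\mathcal P_N}(c_1\varepsilon)=0$. Hence $\frac12\operatorname{diam}\mathcal D=\operatorname{diam}\mathcal P_N\le2c_1\varepsilon$. $\square$

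This is an unconditional, quantitative counterpart of the Infeasibility Theorem of [1]. It is the case $B=0$ of Theorem 1.

### 3.2 Regularization, bias-correction, replay, and generative classifiers

Practical strategies retain more than posteriors. They keep weights, importance scores, teacher networks, bias terms, exemplars, or generators. All are covered by Definition 1, with $B$ the total number of stored bits.

**Corollary 2** (Memory–Risk Corollary)**:** *Suppose that $\mathcal D$ is convex and $H_{\mathcal D}(\delta)=\Theta(\delta^{-a})$ as $\delta\to0$, where $a>0$. The best worst-case expected excess risk of $B$-bit learners on paired streams is*
$$\Theta\big(\min\{1,(N/B)^{1/a}\}\big),$$
*with constants that depend only on $\mathcal D$. The lower bound holds for TC alone, and a generative classifier attains the upper bound.*

*Proof:* Lemma 4 gives $H_{\mathcal P_N}(\delta)=\Theta(N\delta^{-a})$ for small $\delta$, uniformly in $N$. So Theorem 1(b) applies for small $\varepsilon$, with $A$ depending only on $\mathcal D$, and gives $B=\Omega(N\varepsilon^{-a})$. For the upper bound, use Lemma 4 with $\delta=\Theta((N/B)^{1/a})$ when $B/N$ is large. Otherwise use $\mathcal E\le1$. $\square$

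For such families, no combination of these strategies beats a generative classifier by more than a constant factor.

## 4 Big picture and conclusion

For families closed under mixing, resolving TC requires as much memory as modeling the old classes generatively, up to a factor $\log^*B$ in accuracy. Randomized learners can gain exactly this factor. It disappears when the entropy satisfies a doubling condition.

The results have limits. They concern worst-case zero-one risk, they ignore computation, and their constants are not optimized. Theorem 2 replaces a learner by a generative classifier; it does not claim that a density can be read from one random state. For shared streams with many classes, we have not determined the best dependence on $N$.

## Appendix A

We first prove two facts about a finitely supported real random variable $Z$. They will be applied to the value of a random density at each input.

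### Potential Lemma (Lemma A.1)

For $L\ge1$, put $\kappa=1/L$ and define
$$\varphi(u)=u\ln\frac{1+\kappa}{u+\kappa},\qquad\omega_L(u)=\varphi(u)+\varphi(1-u),\qquad\Psi_L(Z)=\int_{\mathbb R}\omega_L\big(\Pr[Z>t]\big)\,dt .$$
For a random variable $S$, let $\Psi_L(Z\mid S)$ be the same functional of the conditional law of $Z$. Put $\Delta=\Psi_L(Z)-\mathbb E\,\Psi_L(Z\mid S)$.

**Lemma A.1:** *(i) We have $0\le\Psi_L(Z)\le(1+\ln(1+L))\,\mathbb E|Z-\mathbb EZ|$ and $\Delta\ge0$.*

*(ii) Let $\nu\ge\mathbb E|Z-\mathbb EZ|$. Let $w$ be $1$-Lipschitz and constant on each of the two half-lines $|z-\mathbb EZ|\ge L\nu$. Then every $s=s(S)\in[0,1]$ satisfies*
$$|\operatorname{Cov}(w(Z),s)|\le\sqrt{2\nu\Delta}.$$

*Proof:* On $[0,1]$ we have $0\le\varphi(u)\le u\ln(1+L)$ and $\varphi(1-u)\le u$. By symmetry,
$$0\le\omega_L(u)\le(1+\ln(1+L))\min(u,1-u).$$
Write $u_t=\Pr[Z>t]$. Then $\int\min(u_t,1-u_t)\,dt\le\mathbb E|Z-\mathbb EZ|$. Also
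$$\varphi''(u)=-\frac1{u+\kappa}-\frac{\kappa}{(u+\kappa)^2}\le-\frac1{u+\kappa},$$
so $\omega_L$ is concave. This proves (i).

Let $U\in[0,1]$ have mean $u$. Taylor's theorem gives
$$\varphi(u)-\mathbb E\varphi(U)\ge\mathbb E\frac{(U-u)^2}{2(U+u+\kappa)} .$$
By Cauchy–Schwarz, $(\mathbb E|U-u|)^2\le(4u+2\kappa)(\varphi(u)-\mathbb E\varphi(U))$. Apply this also to $1-U$. Both Jensen gaps are nonnegative, so
$$(\mathbb E|U-u|)^2\le\big(4\min(u,1-u)+2\kappa\big)\big(\omega_L(u)-\mathbb E\,\omega_L(U)\big).$$

Now put $U_t=\Pr[Z>t\mid S]$. Then
$$\operatorname{Cov}(w(Z),s)=\int w'(t)\,\mathbb E\big[(U_t-u_t)(s-\tfrac12)\big]\,dt .$$
Cauchy–Schwarz in $t$ bounds its absolute value by
$$\frac12\int_{|t-\mathbb EZ|\le L\nu}\mathbb E|U_t-u_t|\,dt\le\frac12\sqrt{(4\nu+4\kappa L\nu)\Delta}=\sqrt{2\nu\Delta}.\qquad\square$$

### Spike Lemma (Lemma A.2)

We use Feige's inequality [9]: *if $X_1,\dots,X_k$ are independent, nonnegative, and have means at most $1$, then $\Pr[\sum X_j<\sum\mathbb EX_j+1]\ge1/13$.*

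Suppose that $\mathbb E|Z|\le1$. Let $m\ge1$ be an integer, let $K=m^2$, and let $K'\ge\max\{K,104\}$ be an integer. Put $L=K'^3$, and let $w(z)$ be $z$ clipped to $[-L,K']$. Call a number $y$ *good for $Z$* if
$$\mathbb Ew(Z)-1/K\le y\le52 .$$

**Lemma A.2:** *(i) The average of $2K'^2$ independent copies of $Z$ is good with probability at least $1/26$.*

*(ii) Let $y$ be good. Let $Z_1,\dots,Z_m$ be independent copies of $Z$ with average $\bar Z$, and let $s\in[0,1]$ be any random variable on the same space. Then*
$$\mathbb E(\min(Z,K')-K)_+\le\mathbb E\big[(\bar Z-y)_+(1-s)+(\bar Z-y)_-s\big]+\frac1m\sum_i\operatorname{Cov}(w(Z_i),s)+\frac{54}m .$$

*Proof:* (i) Apply Feige's inequality to the variables $(K'-w(Z_j))/(K'+1)$. With probability at least $1/13$, the average of the $w(Z_j)$ exceeds
$$\mathbb Ew(Z)-\frac{K'+1}{2K'^2}\ge\mathbb Ew(Z)-\frac1K .$$
By Markov's inequality, some $Z_j$ is below $-L$ with probability at most $2K'^2/L\le1/52$. Otherwise $Z_j\ge w(Z_j)$ for all $j$. The average of the $Z_j$ exceeds $52$ with probability at most $1/52$. Finally, $1/13-2/52=1/26$.

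(ii) Put $u(z)=(\min(z,K')-K)_+$ and $v=w-u$, so that $v$ clips to $[-L,K]$. Let $U,V,W$ be the averages of $u(Z_i)$, $v(Z_i)$, $w(Z_i)$. Let $E$ be the event that some $Z_i$ exceeds $K$, and put
$$J=\mathbf 1_E\Big(52+\frac1m\sum_j(Z_j)_-\Big).$$
When $Z_i>K$, the term $j=i$ vanishes, and the other terms are independent of $Z_i$. A union bound therefore gives $\mathbb EJ\le53m/K=53/m$.

We claim that
$$(\bar Z-y)_+\ge U-J,\qquad(\bar Z-y)_-\ge y-V-J .$$
Outside $E$, this follows from $U=0$ and $\bar Z\le V$. On $E$, the inequality $z\ge u(z)-z_-$ gives $\bar Z-y\ge U-J$, and $v(z)\ge-z_-$ gives $y-V-J\le0$. This proves the claim, and hence
$$(\bar Z-y)_+(1-s)+(\bar Z-y)_-s\ge U-(W-y)s-J .$$
Since $y$ is good, $\mathbb E[(W-y)s]\le\operatorname{Cov}(W,s)+1/K$. Taking expectations proves (ii). $\square$

### Single-Scale Lemma (Lemma 2)

Let $\mathcal A$ be the set of $n$ points. We may assume that $n\ge2$ and that all $b(\delta,\eta_l)$ are finite. Fix numbers $b_l>b(\delta,\eta_l)$. Set $m_0=1$ and $\gamma_0=1/100$. For $l\ge1$, set
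$$m_l=t_l^5,\qquad K_l=m_l^2,\qquad\gamma_l=1/t_l .$$
For $0\le l\le r$, set
$$L_l=K_{l+1}^3,\qquad\lambda_l=\frac{32\,b_l}{m_l\gamma_l^2\delta}.$$

**Step 1: choosing a prior.** For a distribution $\pi$ on $\mathcal A$ and $p\sim\pi$, put
$$\Phi_l(\pi)=\int\Psi_{L_l}(p(x))\,d\mu(x).$$
This is a linear combination, with finite nonnegative coefficients, of the numbers $\omega_{L_l}(\pi(E))$ over nonempty proper subsets $E\subset\mathcal A$. It is therefore continuous and concave. Choose $\pi$ to maximize
$$\operatorname{Ent}(\pi)-\sum_{l=0}^r\lambda_l\Phi_l(\pi),$$
where $\operatorname{Ent}$ is Shannon entropy.

The convex hull of $\mathcal A$ has diameter at most $8\delta$. By Lemma A.1(i), $0\le\Phi_l\le O(\delta\log t_{l+1})$ at every prior. Comparing $\pi$ with the uniform prior gives
$$\log n-\operatorname{Ent}(\pi)=O\Big(b_0\log t_1+\sum_{l=1}^r\frac{b_l}{t_l^2}\Big).\tag{2}$$

Next, let $S$ be jointly distributed with $p\sim\pi$, and let $\pi_S$ be the posterior. Compare $\pi$ with $\pi_S$ and take expectations. Each difference $\Phi_l(\pi)-\mathbb E\Phi_l(\pi_S)$ is nonnegative, so
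$$\Phi_l(\pi)-\mathbb E\,\Phi_l(\pi_S)\le I(p;S)/\lambda_l\qquad(0\le l\le r).\tag{3}$$

It remains to show that $\operatorname{Ent}(\pi)\le0.6\log n$.

**Step 2: normalizing.** Let $\bar p=\mathbb E_\pi p$ and
$$\nu(x)=\mathbb E_\pi|p(x)-\bar p(x)|+\frac1{K_{r+1}}\sum_{a\in\mathcal A}|a(x)-\bar p(x)| .$$
Since $n\le K_{r+1}$, we have $\int\nu\,d\mu\le16\delta$. Where $\nu=0$, all members of $\mathcal A$ agree, so we ignore these inputs. Elsewhere put $Z(x)=(p(x)-\bar p(x))/\nu(x)$. Then
$$\mathbb EZ(x)=0,\qquad\mathbb E|Z(x)|\le1,\qquad|Z(x)|\le K_{r+1}.$$

**Step 3: accurate tests with small covariance.** Fix $l\in\{0,\dots,r\}$ and $q\in\operatorname{conv}\mathcal A$. Draw $p_1,\dots,p_{m_l}$ independently from $\pi$, and let $Z_i$ be their normalized versions. By convexity, their average $P$ and the point $q$ form a $\delta$-instance. Hence there are $S$ and $s=s(S)$ with $I(P;S)\le b_l$ and
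$$\mathbb E\,\mathrm{TC}(P-q,s)\le\eta_l .\tag{4}$$
Take $S$ conditionally independent of $(p_i)_i$ given $P$. Since the $p_i$ are independent, $\sum_iI(p_i;S)\le b_l$.

Let $w$ be $1$-Lipschitz and constant on each half-line $|z|\ge L_l$. At each $x$, apply Lemma A.1(ii) to $p_i(x)$ and the function $z\mapsto\nu(x)\,w\big((z-\bar p(x))/\nu(x)\big)$. By (3), the resulting gaps $\Delta$ integrate over $x$ to at most $I(p_i;S)/\lambda_l$. Cauchy–Schwarz, first in $x$ and then in $i$, gives
$$\int\frac{\nu}{m_l}\sum_i|\operatorname{Cov}(w(Z_i),s)|\,d\mu\le\frac1{m_l}\sum_i\sqrt{\frac{32\delta\,I(p_i;S)}{\lambda_l}}\le\sqrt{\frac{32\delta\,b_l}{m_l\lambda_l}}=\gamma_l\delta .\tag{5}$$

**Step 4: bounding the spikes.** For $1\le l\le r$, put
$$\alpha_l^\pm=\int\nu\;\mathbb E\big(\min(\pm Z,K_{l+1})-K_l\big)_+\,d\mu .$$
We use Lemma A.2 with $(m,K,K')=(m_l,K_l,K_{l+1})$. Let $q$ be the average of $2K_{l+1}^2$ independent draws from $\pi$. For each $x$, the number $y(x)=(q(x)-\bar p(x))/\nu(x)$ is good for $Z(x)$ with probability at least $1/26$. So we can fix a value of $q$ for which the inputs with good $y(x)$ carry at least $1/26$ of the integral $\alpha_l^+$.

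Take the test of Step 3 for this $q$. Multiply Lemma A.2(ii) by $\nu$ and integrate over those inputs. The integrands in (4) and (5) are nonnegative, so
$$\alpha_l^+\le26\Big(\eta_l+\gamma_l\delta+\frac{54\cdot16\,\delta}{m_l}\Big)\le26\Big(\eta_l+\frac{2\delta}{t_l}\Big).$$
The same bound holds for $\alpha_l^-$. To see this, repeat the argument with a new choice of $q$ and with $(Z,y,s)$ replaced by $(-Z,-y,1-s)$.

**Step 5: bounding the rest.** Take the test of Step 3 for $l=0$ and $q=\bar p$. Let $w$ clip to $[-K_1,K_1]$. Since $\mathbb EZ=0$, at every input
$$\tfrac12\mathbb E|Z|=\mathbb E\big[Z_+(1-s)+Z_-s\big]+\operatorname{Cov}(Z,s),$$
and
$$\operatorname{Cov}(Z,s)\le\operatorname{Cov}(w(Z),s)+\mathbb E(|Z|-K_1)_+ .$$
Multiply by $\nu$ and integrate. Because $|Z|\le K_{r+1}$, the last term contributes exactly $\sum_l(\alpha_l^++\alpha_l^-)$. Using $\sum_l1/t_l\le2\cdot10^{-5}$, we get
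$$\tfrac12\mathbb E\|p-\bar p\|\le\eta_0+\frac\delta{100}+52\sum_{l=1}^r\Big(\eta_l+\frac{2\delta}{t_l}\Big)\le(0.01+0.0052+0.0021)\,\delta<\frac\delta{40}.$$

By Markov's inequality, the ball of radius $\delta/2$ around $\bar p$ has $\pi$-mass at least $0.9$. It contains at most one point of $\mathcal A$. The binary entropy of $0.1$ is below $0.47$, so
$$\operatorname{Ent}(\pi)\le0.47+0.1\log n\le0.6\log n .$$
Substitute this into (2) and let each $b_l$ decrease to $b(\delta,\eta_l)$. $\square$

## Appendix B

### Scale Additivity Lemma (Lemma 3)

Fix a finite set of indices $j\ge0$ in one residue class modulo $k$. All indices below range over this set. For each $j$, take any $\delta_j$-instance $(p_j,q_j)$, with the $p_j$ independent.

Put $\theta_j=2^{-j-1}$ and $\theta_*=1-\sum_j\theta_j\ge0$, and fix $p_*\in\mathcal P$. By convexity, the following points lie in $\mathcal P$:
$$p=\theta_*p_*+\sum_i\theta_ip_i,\qquad q^{(j)}=\theta_*p_*+\sum_{i>j}\theta_ip_i+\sum_{i\le j}\theta_iq_i .$$
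Since $\theta_i\delta_i=2^{i-j}\theta_j\delta_j$,
$$\big\|(p-q^{(j)})-\theta_j(p_j-q_j)\big\|\le8\sum_{i<j}\theta_i\delta_i\le2^{4-k}\theta_j\delta_j .$$

Run the scheme on $p$ to obtain $M$. The test $s_{q^{(j)}}(M)$ is determined by $S_j=(M,(p_i)_{i>j})$. Condition on all the $p_i$ and apply the guarantee of the scheme. By the homogeneity and the Lipschitz property of $\mathrm{TC}$,
$$\mathbb E\,\mathrm{TC}\big(p_j-q_j,\,s_{q^{(j)}}(M)\big)\le2^{j+1}\varepsilon+2^{4-k}\delta_j .$$
So the cost of the $j$th instance at this accuracy is at most $I(p_j;S_j)=I(p_j;M\mid(p_i)_{i>j})$.

By the chain rule, these quantities sum to $I((p_i)_i;M)=I(p;M)\le B$. Take suprema over the instances and over the finite index sets. Then add the bounds for the $k$ residue classes. $\square$

### Universal Infeasibility Theorem (Theorem 1)

Write $H=H_{\mathcal P}$. Suppose that $\mathcal P$ has an $(\varepsilon_l,B_l)$-scheme with $\varepsilon_l>0$ for each $l=0,\dots,r$. We claim that, for every tower and an absolute constant $c_0$,
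$$\min\Big\{H\Big(10^5\sum_{l=0}^r\varepsilon_l\Big),\;t_r\Big\}\le c_0\Big(B_0\log t_1+\sum_{l=1}^r\frac{B_l}{t_l}\Big).\tag{6}$$

Put $\delta_0=10^5\sum_l\varepsilon_l$ and $\delta_j=4^j\delta_0$. Let $n_j$ be the supremum of the sizes of subsets of $\mathcal P$ with pairwise distances in $(\delta_j,8\delta_j]$. The part of $\mathcal P$ in a ball of radius $\delta_{j+1}$ is covered by the $\delta_j$-balls around a maximal such subset of that part. Since $\mathcal P$ is bounded, $H(\delta_0)\le\sum_j\log n_j$.

Put $\eta_{j,l}=2^{j+1}\varepsilon_l+2^{-16-l}\delta_j$. Then
$$\sum_l\eta_{j,l}\le(2\cdot10^{-5}+2^{-15})\,\delta_j\le10^{-4}\delta_j .$$
Lemma 3 with $k=20+l$ gives $\sum_jb(\delta_j,\eta_{j,l})\le(20+l)B_l$. Apply Lemma 2 at each scale and sum over $j$:
$$\sum_j\log\min\{n_j,t_{r+1}^{10}\}=O\Big(B_0\log t_1+\sum_{l=1}^r\frac{(20+l)B_l}{t_l^2}\Big).$$
The left side is at least $\min\{H(\delta_0),10t_r\}$, and $20+l\le t_l$. This proves (6).

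Below, $t_*\ge\max\{10^5,4c_0\}$ is an absolute constant such that $2^t>2c_0t^2$ for all $t\ge t_*$.

**Part (a).** Apply (6) with $r+2$ in place of $r$, with the given scheme at every level, and with $t_1=\lceil t_*\log^{(r)}B\rceil$. The right side is at most $2c_0B\log t_1$. Since $t_1\ge\log^{(r)}B$, we have $t_{r+1}\ge B$. Therefore
$$t_{r+2}>2c_0t_{r+1}^2\ge2c_0B\log t_1 .$$
So the minimum in (6) is attained by the entropy, and
$$H\big(10^5(r+3)\varepsilon\big)\le2c_0B\log t_1=O(B\log^{(r)}B).$$
This proves the first claim, because $r+3\le4r$. The second is the case $r=\log^*B$.

**Part (b).** Put $\delta=2\cdot10^5\varepsilon$, and take $c_1\ge2\cdot10^5$. Use the given scheme at level $0$. At level $l\ge1$, use the scheme given by a cover of radius $\varepsilon_l=2^{-l}\varepsilon$. Since $\varepsilon_l\ge2^{-l-18}\delta$,
$$B_l=H(\varepsilon_l)\le A^{l+18}H(\delta).$$
Take $t_1=\lceil t_*A^{19}\rceil$. Then $t_{l+1}\ge t_l^2\ge2At_l$, so
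$$c_0\sum_{l\ge1}\frac{B_l}{t_l}\le\frac{2c_0A^{19}}{t_1}H(\delta)\le\frac12H(\delta).$$
Choose $r$ with $t_r>H(\delta)$. Since $10^5\sum_l\varepsilon_l\le\delta$, inequality (6) gives $H(\delta)\le2c_0B\log t_1=O(B\log A)$. $\square$

## Appendix C

### Generative Cost Lemma (Lemma 4)

The classifier stores $N$ indices into the cover, which gives the memory bound. Let $\hat p_y$ be the stored density of class $y$ multiplied by $1/N$. The standard plug-in argument [10] gives, pointwise,
$$\max_yp_y-p_{h(x)}\le\sum_y|p_y-\hat p_y| .$$
Integrating gives $\mathcal E(h)\le\delta$.

For the upper bound on $H_{\mathcal P_N}(\delta)$, cover each of the $N/2$ components within $2\delta$.

For the lower bound, take $a\ge2$ members of $\mathcal D$ with pairwise distances above $16\delta$, and put $n=N/2$. The greedy Gilbert–Varshamov construction gives words of length $n$ over this alphabet with pairwise Hamming distances above $n/4$. Their number is at least
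$$\frac{a^n}{2^{0.82n}(a-1)^{n/4}}\ge a^{n/6}.$$
The last inequality is direct for $a=2$. For $a\ge3$ it follows from $\frac34\log a-0.82\ge\frac16\log a$.

The corresponding members of $\mathcal P_N$ are more than $(n/4)(16\delta)/N=2\delta$ apart. Hence $H_{\mathcal P_N}(\delta)\ge\frac N{12}\log a$. A maximal separated set is a cover, so we can take $\log a\ge H_{\mathcal D}(16\delta)$, or $a$ arbitrarily large if this entropy is infinite. If the entropy is zero, there is nothing to prove. $\square$

### Optimal Feasibility Theorem (Theorem 2)

By Lemma 1, the learner has expected TC at most $\varepsilon$.

For paired streams, put $\delta=16c_1\varepsilon\log^*B$. Lemma 4 and Theorem 1(a) give
$$NH_{\mathcal D}(\delta)\le12H_{\mathcal P_N}(\delta/16)\le12c_1B .$$

For shared streams, fix any cut. The streams in which all old classes have one density, and all new classes have one density, form a benchmark over $\mathcal D/N$. Theorem 1(a) gives $H_{\mathcal D}(\delta)\le c_1B$ for $\delta=c_1N\varepsilon\log^*B$.

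In both cases, use the generative classifier of resolution $\delta$. $\square$

## Appendix D

### Sharpness Theorem (Theorem 3)

We build $R$ levels of features. A small random sample of the features at each level will be cheap to model, yet nearly as informative as the whole previous level. The losses from sampling then telescope.

Notation in this appendix is local. Put $\tau=1/(100R)$ and $\Omega=\{0,1\}^m$, where $m$ is chosen in Step 2.

**Step 1: a hashing channel.** Let $F$ be a finite list of *features*, that is, maps $c:\Omega\to\Sigma_c$ into finite sets. Let $n\ge2$. On input $z\in\Omega$, the channel $W_{F,n}$ draws independent uniformly random functions $g_c:\Sigma_c\to[n]$. It outputs $(g_c,y_c)_{c\in F}$, where $y_c=g_c(c(z))$. We extend the channel linearly to signed measures on $\Omega$. The channel of a sublist of $F$ is a marginal of $W_{F,n}$.

For $I\subseteq F$ and $a\in\prod_{c\in I}\Sigma_c$, write $c_I(z)=(c(z))_{c\in I}$ and
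$$\chi_{I,a}=\prod_{c\in I}\big(n\mathbf 1[y_c=g_c(a_c)]-1\big).$$
Under the uniform law on outputs, the values of the $g_c$ are independent and uniform given $y$. So the $\chi_{I,a}$ are orthogonal, with squared norms $(n-1)^{|I|}$. With respect to that law, the output density on input $z$ is $\sum_{I\subseteq F}\chi_{I,c_I(z)}$. We need two consequences.

*(i) Tests depend on few questions.* Let $\sigma$ be a $[-1,1]$-valued function of the output. Its mean on input $z$ is
$$\psi(z)=\sum_{I\subseteq F}\langle\sigma,\chi_{I,c_I(z)}\rangle .$$
By Bessel's inequality, $\sum_{I,a}\langle\sigma,\chi_{I,a}\rangle^2\le n^{|F|}$. So at most $(4n)^{|F|}/\tau^2$ coefficients exceed $\tau2^{-|F|}$ in absolute value. Drop the others and clip to $[-1,1]$. This approximates $\psi$ uniformly within $\tau$ by a $[-1,1]$-valued function of the answers to at most $(4n)^{|F|}/\tau^2$ questions of the form "is $c_I(z)=a$?".

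*(ii) Outputs have short descriptions.* Suppose that every $\Sigma_c$ is $\{0,1\}^\beta$, with $\beta\ge1$. For a distribution $\rho$ on $\Omega$, the density of $W_{F,n}\rho$ is $\sum_{I,a}\rho(c_I=a)\chi_{I,a}$. Round each coefficient down to a multiple of $\theta=\tau^2n^{-|F|}$. The squared $L_2$ error is at most
$$\sum_I(n-1)^{|I|}\sum_a\theta\,\rho(c_I=a)=\theta n^{|F|}=\tau^2 .$$
So the $L_1$ error is at most $\tau$. For each $I$, the rounded coefficients are specified by a list of at most $1/\theta$ strings $a$, with repetitions. The description therefore takes at most $\Gamma(|F|,n)\,\beta$ bits, where
$$\Gamma(k,n)=(k+1)(2n)^k/\tau^2 .$$

**Step 2: the levels.** Start from $f_0=1$ and $n_0=4$. For $l=1,\dots,R$, define the integers
$$n_l=\frac{(4n_{l-1})^{f_{l-1}}}{\tau^3},\qquad\Gamma_l=\Gamma(2^{f_{l-1}},n_l),\qquad D_l=4RG\,\Gamma_l,$$
$$k_l=n_lD_l,\qquad f_l=k_l\,2^{f_{l-1}} .$$
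Put $m=(k_1\cdots k_R)^2$ and $B=m/G$. Then $B\ge G$.

We use Reed–Solomon codes. Identify $\Omega$ with the polynomials of degree below $D_l$ over the field with $2^{m/D_l}\ge k_l$ elements. Evaluation at $k_l$ distinct points gives maps
$$e_{l,j}:\Omega\to\{0,1\}^{m/D_l},\qquad j\in[k_l].$$
Two distinct elements of $\Omega$ collide for at most a $1/n_l$ fraction of the indices $j$.

Let $F_0$ consist of the identity map. Given $F_{l-1}$ and $I\subseteq F_{l-1}$, identify the set of values attained by $c_I$ with a subset of $\Omega$. This is possible because there are at most $|\Omega|$ such values. Put
$$F_{l,j}=(e_{l,j}\circ c_I)_{I\subseteq F_{l-1}},$$
and let $F_l$ be the concatenation of these lists over $j\in[k_l]$. Then $|F_l|=f_l$. Write $W_l=W_{F_l,n_l}$ and $W_{l,j}=W_{F_{l,j},n_l}$.

**Step 3: a random block dominates the previous level.** Let $\zeta=\rho-\rho'$ be a difference of distributions on $\Omega$, and let $j$ be uniform in $[k_l]$. We claim that
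$$\|W_l\zeta\|\ge\mathbb E_j\|W_{l,j}\zeta\|\ge\|W_{l-1}\zeta\|-10\tau .\tag{7}$$

The first inequality holds because $W_{l,j}$ is a marginal of $W_l$. For the second, apply (i) to the sign $\sigma$ of $W_{l-1}\zeta$. Then $\|W_{l-1}\zeta\|=\sum_z\zeta(z)\psi(z)$, and there are at most $\tau n_l$ questions.

We answer each question "is $c_I(z)=a$?" from the output of $W_{l,j}$. If $a$ is not an attained value, answer no. Otherwise put $c=e_{l,j}\circ c_I$, and answer yes exactly when $y_c=g_c(e_{l,j}(a))$. For each $z$, an answer is wrong with probability at most $2/n_l$ over $j$ and $g$. So all answers are right with probability at least $1-2\tau$.

Feeding these answers to the approximation in (i) gives functions $\sigma_j\in[-1,1]$ of the output of $W_{l,j}$. For every $z$, their mean over $j$ and the output is within $\tau+4\tau$ of $\psi(z)$. Since $\sum_z|\zeta(z)|\le2$, this proves (7).

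**Step 4: the family.** Let $\mathcal X_0$ be the disjoint union of the output spaces of $W_1,\dots,W_R$. Put
$$d_\rho=\frac1R\big(W_1\rho\oplus\dots\oplus W_R\rho\big),\qquad\mathcal D=\{d_\rho:\rho\text{ a distribution on }\Omega\}.$$
This family is convex. If $\zeta$ is the difference of two distinct point masses, then $\|W_0\zeta\|=3/2$. By (7), $\|W_l\zeta\|\ge3/2-10R\tau>1$ for every $l$. So $\mathcal D$ contains $2^m$ points with pairwise distances above $1$, and $H_{\mathcal D}(1/2)\ge m=GB$. This is item 2.

**Step 5: the learner.** On the first class, the learner writes its density as $d_\rho$ and draws each $j_l\in[k_l]$ uniformly. It stores these indices and the descriptions (ii) of the $W_{l,j_l}\rho$. On the second class, with density $d_{\rho'}$, it adds the descriptions of the $W_{l,j_l}\rho'$. The number of stored bits is at most
$$\sum_l\log k_l+2\sum_l\Gamma_l\frac m{D_l}\le\sqrt m+\frac m{2G}\le B .$$

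At a test input of level $l$, the learner keeps only the coordinates in $F_{l,j_l}$. It predicts the class whose stored function is larger there.

Let $\sigma_l=\pm1$ be this prediction on level $l$, with $+1$ for the first class, and let $\zeta=\rho-\rho'$. The difference of the two stored functions is within $2\tau$ of $W_{l,j_l}\zeta$. Hence
$$\int\sigma_l\,d(W_l\zeta)=\int\sigma_l\,d(W_{l,j_l}\zeta)\ge\|W_{l,j_l}\zeta\|-4\tau .$$
For two equally likely classes, the excess risk equals
$$\frac1{4R}\sum_{l=1}^R\Big(\|W_l\zeta\|-\int\sigma_l\,d(W_l\zeta)\Big).$$
By (7), its expectation is at most
$$\frac1{4R}\sum_{l=1}^R\big(\|W_l\zeta\|-\|W_{l-1}\zeta\|+14\tau\big)\le\frac1{2R}+\frac{7\tau}2\le\frac1R .$$
This is item 1.

**Step 6: the size of $B$.** Put $u_0=100G^2$ and $u_l=2^{2^{2^{u_{l-1}}}}$. We show by induction that $n_l,f_l\le u_l$. This holds for $l=0$. With $u=u_{l-1}$, we have $1/\tau\le u$ and $4RG\le u$. Therefore
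$$n_l\le(4u)^uu^3\le2^{u^2},\qquad\Gamma_l\le2^{4^u},\qquad k_l\le f_l\le2^{8^u}\le u_l .$$
Thus $B\le m\le u_R^{2R}\le2^{u_R}$. It follows that
$$\log^{(3R+2)}B\le\log(100G^2)\le G,$$
because $G\ge16$. This is item 3. $\square$

## Appendix E: Related work

**Covers and tests.** Comparing the entropy of a convex set with the complexity of its tests is the theme of entropy duality. Artstein, Milman, Szarek and Tomczak-Jaegermann [13] obtain dimension-free duality under K-convexity, a property that $L_1$ lacks. Hu, Peale and Reingold [12] treat bounded function classes, with a loss of order $\varepsilon^{-2}$. A recent preprint gives counterexamples to the general duality conjecture [14]. Our problem differs in that a scheme only has to produce one nearly optimal test for each fixed pair $(p,q)$. We use none of these results.

**Sources of the techniques.** Several ingredients adapt known ideas.

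- The choice of prior in Lemma 2 is a variational form of the entropy increment argument used for regularity lemmas [16].
- The potential $\Psi_L$ is a smoothed, two-sided version of cumulative residual entropy [17].
- Averaging independent points of a convex set is Maurey's empirical method, which is also used in [13].
- The geometric weights and the chain rule in Lemma 3 follow the augmented indexing method for sparse recovery [15].
- Passing from local to global metric entropy is standard in statistics [18].

The plug-in bound, the Gilbert–Varshamov construction and Reed–Solomon hashing are classical. To our knowledge, Lemma 2, the construction in Appendix D, and Theorems 1–3 are new.
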